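# Randomization Tests for Pure Displacement

Claude

*Autonomous unpublished manuscript*

## Abstract

A place-based policy may prevent an outcome or only move it. I ask whether an experiment can refute the hypothesis that treatment conserves the outcome and moves it by at most a distance $\epsilon$. No unit need be imputable under this hypothesis, but a pairwise randomization test is valid in finite samples for every network and design. Against Poisson alternatives, the test is consistent whenever consistent testing is possible at distance $2\epsilon$. For $N$ units on a planar grid, I determine the minimax detection rates. Under complete randomization, the smallest net effect that can be distinguished from displacement has order $\epsilon(\log N)^{-3/4}$. Under the best design, it has order $\epsilon^{1/2}N^{-1/4}$. The logarithmic rate comes from the distance needed to match treated with untreated units.

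## 1 Introduction

When crime falls on a patrolled street, it may have been prevented, or it may have gone to another street. The same doubt arises when a placement program finds jobs for its participants, or when a reserve stops logging within its borders. The value of each policy depends on which account is right.

Zhong (2024) introduces the pairwise imputation-based randomization test (PIRT) for the hypothesis that interference does not reach beyond a distance $\epsilon$. He reports displacement of violent crime in the Bogotá experiment of Blattman et al. (2021), and notes that the effect on total crime is unresolved. His hypothesis cannot settle that question. It holds when deterred crimes disappear, and it also holds when all of them move to untreated streets within distance $\epsilon$.

I therefore study a different hypothesis on the same proximity matrix: treatment only moves the outcome, and never farther than $\epsilon$. Offenders may respond to the entire assignment in any way. The pairwise transport-based randomization test (PTRT) handles this hypothesis by replacing imputed outcomes with a bound on where each observed crime could have originated. It is valid for every design (Theorem 1). Against Poisson alternatives, it characterizes consistent testability up to a factor of two in distance (Theorem 2).

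The main result concerns complete randomization on a street grid (Theorem 3). Since the number treated is fixed, one might expect the net effect to be unidentified. A bound on travel distance does make it detectable, but only at a logarithmic rate. Clustering the assignment gives a polynomial rate, and I find the best rate over all designs (Theorem 4).

| Design | Order of the smallest net effect distinguishable from displacement |
|---|---|
| Complete randomization | $\epsilon\,(\log N)^{-3/4}$ |
| Best design | $\epsilon^{1/2}N^{-1/4}$ |

Both rates are attained by a PTRT, and no valid test improves on either.

**Literature Review.** The first related strand is randomization inference under interference. Conditional tests (Athey, Eckles and Imbens, 2018; Puelz et al., 2022) and PIRT use outcomes that the null holds fixed. Recent work treats monotone spillovers (Huang, Li and Toulis, 2025), regions of zero effect (Li and Zhang, 2026), and the limits of testing exposure mappings (Gao et al., 2026). To my knowledge, a null that conserves the outcome and bounds its movement has not been studied. My validity proof uses the counting argument of Zhong (2024), which builds on Barber et al. (2021) and Guan (2024). The scores in Theorem 2 specialize the convex-programming tests of Goldenshluger, Juditsky and Nemirovski (2015).

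The second strand measures displacement and aggregate effects. Weisburd and Green (1995) argue that conventional hotspot experiments are poorly suited to this purpose, and Theorem 3 gives one precise form of that concern. Wheeler and Ratcliffe (2018) test for a net reduction using designated displacement and control areas. Crépon et al. (2013) vary treatment intensity across labor markets. Leung (2022) and Faridani and Niehaus (2022) optimize spatial designs when the influence of distant treatments decays. Theorem 4 involves a similar trade-off in cluster size, but my null imposes no decay.

The third strand is random matching. The impossibility half of Theorem 3 applies the theorem of Leighton and Shor (1989). The constructive half adapts the multiscale polygons of Shor (1986), a device also used by Ding and Wirth (2023). Here the polygons must detect a net effect when baselines, treatment effects and local spillovers are all unknown and heterogeneous.

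Section 2 states the hypothesis, Section 3 develops the test, and Section 4 gives the detection rates. Section 5 concludes. All proofs are in the appendix.

## 2 Setup and Null Hypothesis of Interest

There are $N$ units, and their proximity matrix $G$ is a metric. Write $B_i(\epsilon)=\{j:G_{i,j}\le\epsilon\}$. The assignment $D^{obs}\in\{0,1\}^N$ is drawn from a known design $P$. The potential outcomes $Y(d)\in[0,\infty)^N$ are fixed, and the researcher observes $D^{obs}$ and $Y^{obs}=Y(D^{obs})$. Throughout, $D$ and $D'$ are independent draws from $P$.

Following Zhong (2024), a unit is *imputable* under $d$ if no unit in $B_i(\epsilon)$ is treated. His null $H_0^\epsilon$ says that $Y_i(d)$ is the same for all $d$ under which $i$ is imputable.

**Definition 1 (Relocation).** For nonnegative vectors $y$ and $z$, write $y\sim_\epsilon z$ if there is a nonnegative matrix $\pi$ with row sums $y$ and column sums $z$, such that $\pi_{ij}=0$ whenever $G_{i,j}>\epsilon$.

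I call $\pi$ a plan; $\pi_{ij}$ is the amount moved from $i$ to $j$. The relation is symmetric. It is preserved by nonnegative scaling and by adding the same nonnegative vector to both sides.

**Definition 2 (Pure displacement).** The pure displacement null at distance $\epsilon$ is

$$H^\epsilon_{\rm disp}:\quad Y(\mathbf 0)\sim_\epsilon Y(d)\quad\text{for all }d.$$

The *direct* displacement null $H^\epsilon_{\rm dir}$ further requires a plan in which all movement is from treated to untreated units.

The first null allows knock-on moves, as when displaced offenders push others out of their territory. The second excludes them, and it implies both $H^\epsilon_{\rm disp}$ and $H_0^\epsilon$. A possibly randomized test is *valid* for a null if it rejects with probability at most $\alpha$ under every schedule satisfying that null.

**Running Example.** Take Zhong's four street segments, which form two areas $\{1,2\}$ and $\{3,4\}$. Distances are 1 within an area and 2 across areas. One segment is treated at random. Suppose $Y_i(d)=4-4d_i$, so patrols prevent four crimes and there is no interference.

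A second schedule has three crimes on every segment at baseline, and the treated segment sends one crime to each of the others. The two schedules give identical data under every assignment in the design. Prevention therefore cannot be distinguished from $H^2_{\rm dir}$. It is incompatible with $H^1_{\rm disp}$, which fixes the total in each area.

## 3 Pairwise Transport-based Randomization Test (PTRT)

### 3.1 Pairwise Scores and *p*-values

A *pairwise score* assigns a vector $f^{d,d'}\in\mathbb R^N$ and a number $c^{d,d'}$ to each pair of assignments. Both must change sign when $d$ and $d'$ are exchanged. Define

$$T(Y,d,d')=c^{d,d'}+\sum_{j=1}^N Y_j\min_{i\in B_j(\epsilon)}f_i^{d,d'}.$$

Each observed crime receives the lowest score among its possible origins.

**Definition 3 (PTRT).** The PTRT rejects when

$$pval(D^{obs})=\sum_{d}P(d)\,1\{T(Y^{obs},D^{obs},d)\le0\}\le\alpha/2.$$

**Theorem 1.** *For every network, design and pairwise score, the PTRT is valid for $H^\epsilon_{\rm disp}$.*

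By Markov's inequality, under any alternative,

$$\Pr(\text{PTRT does not reject})\le\frac2\alpha\Pr\{T(Y(D),D,D')\le0\}.\tag{1}$$

Validity continues to hold when $P$ is replaced by the empirical distribution of $D^{obs}$ and $R$ further draws. To see this, condition on the unordered list and apply Theorem 1.

For a fixed score, the *p*-value is nondecreasing in $\epsilon$. Inverting the test thus gives a lower confidence bound on the travel distance that a displacement account requires.

**Running Example Continued.** Let $c=0$. Let $f_i^{d,d'}$ be the number treated in the area of $i$ under $d'$, minus that number under $d$. With $\epsilon=1$ and $Y^{obs}=(0,4,4,4)$, the four comparisons give $T=0,0,4,4$, so the *p*-value is $1/2$. With $K$ such areas it is $1/K$.

### 3.2 Power in Arbitrary Networks

Consider an alternative under which, for each $d$, the $Y_i(d)$ are independent Poisson counts with means $\lambda_i(d)>0$. The means may depend on $d$ in any way. This model is used only to choose the score and evaluate power. Set

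$$\Delta_\epsilon(d,d')=\min_{z\sim_\epsilon\lambda(d),\ z'\sim_\epsilon\lambda(d')}\sum_i\left(\sqrt{z_i}-\sqrt{z_i'}\right)^2,
\qquad
\rho_\epsilon=E\,e^{-\Delta_\epsilon(D,D')/2}.$$

For one ordering of each pair $d\ne d'$, let $f^{d,d'}$ minimize the convex function $a(f)+a'(f)$, where

$$a(f)=\sum_j\lambda_j(d)\Big(\max_{i\in B_j(\epsilon)}e^{-f_i}-1\Big),\qquad
a'(f)=\sum_j\lambda_j(d')\Big(\max_{i\in B_j(\epsilon)}e^{f_i}-1\Big).$$

Put $c^{d,d'}=(a-a')/2$ at the minimizer, and extend by antisymmetry.

**Theorem 2.** *Fix any network, any design with $P(\mathbf 0)=0$, and any Poisson alternative.*

*(a) The PTRT at distance $\epsilon$ with this score has type II error at most $2\rho_\epsilon/\alpha$.*

*(b) The type II error $\beta$ of any valid test of $H^{2\epsilon}_{\rm disp}$ satisfies $\sqrt\alpha+\sqrt\beta\ge\rho_\epsilon$.*

Suppose that, along a sequence of experiments, consistent tests at distance $2\epsilon$ exist at every level. Part (b) forces $\rho_\epsilon\to0$, and part (a) then makes the PTRT consistent at distance $\epsilon$.

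## 4 Application: Experiments on a Street Grid

Let the units form an $n\times n$ grid with opposite edges joined, so $N=n^2$. Let $G$ be the maximum of the two cyclic coordinate distances. Outcomes are again fixed, and they are divisible quantities such as crime rates. Limits are taken as $n\to\infty$ with $\alpha$ fixed. The integer distance $\epsilon\in[1,n]$ and the effect size $\theta\in(0,1/2]$ may depend on $n$.

### 4.1 Complete Randomization

Suppose that a uniformly random set of $pN$ units is treated, where $p\in[p_0,1-p_0]$ for a fixed $p_0>0$.

**Definition 4 (Net prevention).** For a fixed integer $\ell\ge0$, let $\mathcal A_\ell(\theta)$ consist of the schedules with values in $[0,1]$ such that $Y_i(d)$ depends only on the treatments in $B_i(\ell)$ and

$$\bar\theta\equiv\frac1N\sum_i\theta_i\ge\theta,\qquad \theta_i=-\frac{\partial}{\partial p}E_p\,Y_i(D).$$

Here $E_p$ denotes expectation under independent Bernoulli$(p)$ treatments.

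Up to sign, $\bar\theta$ is the sum of the average direct and indirect effects of Hu, Li and Wager (2022). The class therefore allows partial displacement. When $\ell=0$, $\bar\theta$ is the ordinary average reduction caused by treatment and does not depend on $p$.

**Theorem 3.** *There are constants $c,C>0$, depending only on $p_0$, such that the following hold under complete randomization.*

*(a) If $\theta\ge C\epsilon(\log N)^{-3/4}$, a PTRT has power tending to one uniformly over $\mathcal A_\ell(\theta)$. Its score is drawn independently of the data and does not depend on $\theta$, $\epsilon$ or $\ell$.*

*(b) If $\theta\le c\,\epsilon(\log N)^{-3/4}$, every valid test of $H^\epsilon_{\rm disp}$ has power at most $\alpha+o(1)$ against every schedule*

$$Y_i(d)=a_i-\theta d_i,\qquad a_i\in[1/2,1].\tag{2}$$

*(c) If $\epsilon\ge C(\log N)^{3/4}$, the conclusion of (b) holds for all $\theta\le1/2$, even for tests that are valid only for $H^\epsilon_{\rm dir}$.*

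The schedules in (2) belong to $\mathcal A_\ell(\theta)$, so (a) and (b) give the minimax rate. For a fixed effect size, (a) and (c) show that the critical distance has order $(\log N)^{3/4}$, whether or not knock-on moves are allowed.

To see where the exponent comes from, note that displacement changes the total in a region by at most about $\epsilon$ times its perimeter. Prevention changes it by about $\theta$ times the region's chance deficit of treated units. For a fixed square, the deficit and the perimeter have the same order, so small effects are hidden.

The test instead bends the region's boundary after seeing the assignment. It adds bumps of slope $k^{-1/2}$ at each of $k\asymp\log N$ scales. Their signs are independent, so the perimeter grows only by a constant factor. Each scale adds a deficit of order $k^{-1/4}$ per unit of perimeter, for a total of order $k^{3/4}$.

**Comparison to PIRT.** The schedules in (2) satisfy $H_0^\epsilon$, so no valid test of that hypothesis has power above $\alpha$ against them. Moreover, the expected number of imputable units is at most $N(1-p)^{|B_i(\epsilon)|}$. In the range

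$$(\log N)^{1/2}\ll\epsilon\ll(\log N)^{3/4},$$

there are no imputable units with probability tending to one. The PTRT still detects every fixed net effect in that range.

### 4.2 The Best Design

**Theorem 4.**

*(a) Suppose $\theta/(\epsilon^{1/2}N^{-1/4})\to\infty$. Divide each axis into $m=\lfloor\sqrt{n/\epsilon}\rfloor$ intervals whose lengths differ by at most one. Treat the resulting $m^2$ clusters independently with probability $1/2$. The PTRT with $f^{d,d'}=d'-d$ and $c^{d,d'}=0$ has power tending to one uniformly over $\mathcal A_0(\theta)$.*

*(b) Suppose $\theta/(\epsilon^{1/2}N^{-1/4})\to0$. For every design and every valid test of $H^\epsilon_{\rm disp}$, the infimum of power over $\mathcal A_0(\theta)$ is at most $\alpha+o(1)$.*

A rate-optimal cluster width is thus $\sqrt{\epsilon n}$, the geometric mean of the displacement distance and the width of the city.

## 5 Conclusion

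Pure displacement can be tested in finite samples without a model of how offenders respond. The strength of the evidence depends heavily on the design. On a grid, complete randomization separates prevention from displacement only at a logarithmic rate, while clustering attains the optimal polynomial rate.

I have not determined the sharp constants or removed the factor of two in Theorem 2. The score in Theorem 3(a) is built to establish the rate and is not tuned for moderate samples. I make no empirical claim about the Bogotá experiment.

## Appendix A: Proof of the Theorems

**Proof of Theorem 1.** Let $y=Y(\mathbf 0)$, and let $\pi$ be a plan from $y$ to $Y(d)$. For any $f$,

$$\sum_i f_iy_i=\sum_{i,j}\pi_{ij}f_i\ge\sum_jY_j(d)\min_{i\in B_j(\epsilon)}f_i.$$

Hence $T(Y(d),d,d')\le c^{d,d'}+\sum_i f_i^{d,d'}y_i$. By antisymmetry,

$$T(Y(d),d,d')+T(Y(d'),d',d)\le0.$$

Thus $\chi(d,d')=1\{T(Y(d),d,d')\le0\}$ satisfies $\chi(d,d')+\chi(d',d)\ge1$. Let $\mathcal R$ be the set of rejecting assignments, and put $w=P(\mathcal R)$. Then

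$$\frac{w^2}2\le\sum_{d,d'\in\mathcal R}P(d)P(d')\chi(d,d')\le\sum_{d\in\mathcal R}P(d)\,pval(d)\le\frac{w\alpha}2.$$

Therefore $w\le\alpha$. ∎

**Proof of Theorem 2.** (a) The means are positive, so $a+a'$ is coercive and has a minimizer. Moving each $\lambda_j$ to a maximizing point of $B_j(\epsilon)$ shows that

$$a(f)+a'(f)=\max_{z\sim_\epsilon\lambda(d),\ z'\sim_\epsilon\lambda(d')}\sum_i\left[z_i(e^{-f_i}-1)+z_i'(e^{f_i}-1)\right].$$

The sum is convex in $f$ and linear in $(z,z')$, which ranges over a compact convex set. Its infimum over $f$ is $-\sum_i(\sqrt{z_i}-\sqrt{z'_i})^2$. By the minimax theorem, $\min(a+a')=-\Delta_\epsilon(d,d')$.

The Poisson moment generating function gives

$$Ee^{-T(Y(d),d,d')}=e^{-c+a}=e^{-\Delta_\epsilon(d,d')/2}.$$

The reversed pair gives $e^{c+a'}$, which has the same value. When $d=d'$, both $T$ and $\Delta_\epsilon$ vanish. Markov's inequality now yields $\Pr\{T(Y(D),D,D')\le0\}\le\rho_\epsilon$. Apply (1).

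(b) Choose $d'$ with $Ee^{-\Delta_\epsilon(D,d')/2}\ge\rho_\epsilon$. Draw $Y(\mathbf 0)$ as independent Poisson counts with means $\lambda(d')$.

For $d$ in the support of $P$, let $(z,z')$ attain $\Delta_\epsilon(d,d')$. Normalize the rows of the plans to obtain Markov kernels $K_1$, taking $\lambda(d')$ to $z'$, and $K_2$, taking $z$ to $\lambda(d)$. Where $z_i=0$, let $K_2$ stay at $i$. Obtain $Y(d)$ by moving each baseline crime independently by $K_1$ and then by $K_2$. For all other $d$, set $Y(d)=Y(\mathbf 0)$.

Every realization of this schedule satisfies $H^{2\epsilon}_{\rm disp}$. A valid test therefore rejects with probability at most $\alpha$ under this mixture.

After $K_1$, the counts are independent Poisson with means $z'$. Their Hellinger affinity with independent Poisson counts of means $z$ is $e^{-\Delta_\epsilon(d,d')/2}$. Applying $K_2$ to both cannot reduce the affinity, and it turns the second law into the alternative. The two joint laws of $(D,Y(D))$ thus have affinity at least $\rho_\epsilon$.

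The same lower bound holds for the two laws of the test's decision. Their affinity is at most $\sqrt\alpha+\sqrt\beta$. ∎

**Proof of Theorem 3(a).** All error terms are uniform over the alternatives. Constants in $O(\cdot)$ may depend on $p_0$ and $\ell$. We take $C\ge1$, so that $\epsilon\le(\log N)^{3/4}$. Steps 2–4 use independent Bernoulli$(p)$ treatments, and Step 5 returns to complete randomization.

*Step 1: A region chosen from the assignment.* For an integer $k$, put

$$t=\lceil\sqrt k\rceil,\qquad H_j=8^{2k-j},\qquad L_j=4tH_j,\qquad \nu_j=L_jH_j\qquad(1\le j\le k),$$

and let $L=L_1$. Take the largest $k$ with $L\le N^{1/11}$, so $k\asymp\log N$. Work in the box

$$Q=\{0,\dots,L-1\}\times\{-L/2,\dots,L/2-1\}.$$

Start with the curve $h_0=0$ on $[0,L)$. At stage $j$, divide $[0,L)$ into intervals $[b,b+L_j)$. Attach to each interval the *window*

$$W=\{(x,w)\in\mathbb Z^2:\ b+L_j/4\le x<b+3L_j/4,\ \ -H_j<w-h_{j-1}(x)\le H_j\}.$$

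It has exactly $\nu_j$ sites. Set $s_W=1$ if at most $p\nu_j$ of them are treated, and $s_W=-1$ otherwise. On that interval, let

$$h_j(x)=h_{j-1}(x)+s_W\,\frac2t\min(x-b,\ b+L_j-x).$$

Finally, let $A(d)=\{(x,w)\in Q:w\le h_k(x)\}$.

Stage $j$ moves the curve by at most $4H_j$, so all curves and windows stay inside the box once $t\ge3$. Over the columns of a stage-$j$ window, the curve moves by at least $2H_j$. All later windows, and the final curve, lie within vertical distance $\sum_{i>j}4H_i<H_j$ of $h_j$. It follows that the windows are pairwise disjoint, and that

$$W\subseteq A(d)\ \text{ if }s_W=1,\qquad W\cap A(d)=\varnothing\ \text{ if }s_W=-1.\tag{3}$$

*Step 2: The law given the signs.* Let $\sigma$ be the array of signs, indexed by stage and interval. A value of $\sigma$ fixes all the windows. The event that $\sigma$ takes this value is an intersection of events on these disjoint windows.

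The signs are therefore independent. By the Berry–Esseen theorem, a stage-$j$ sign is positive with probability $\kappa_j=1/2+O(\nu_j^{-1/2})$. Given $\sigma$, the windows and the remaining sites are independent. Each window is conditioned only on its own sign, and the remaining sites keep their original law.

Put $\gamma_j=(2\pi p(1-p)\nu_j)^{-1/2}$. For a fixed set $W$ of $\nu_j$ sites and a subset $S$ with $|S|\le(2\ell+1)^2$,

$$\Pr(s_W=1\mid D_S)=\kappa_j-\gamma_j\sum_{v\in S}(D_v-p)+O(\nu_j^{-1}).\tag{4}$$

Indeed, the left side is $F(\sum_{v\in S}D_v)$, where $F(x)=\Pr\{\mathrm{Bin}(\nu_j-|S|,p)\le p\nu_j-x\}$. By Stirling's formula, the increments of $F$ on $\{0,\dots,|S|\}$ are $-\gamma_j+O(\nu_j^{-1})$. The mean of the left side is $\kappa_j$, which gives (4).

*Step 3: The signal.* Place $Q$ on the grid by an independent uniform translation $U$. The law of $\sigma$ does not depend on $U$, so the two are independent. Write $B=B_i(\ell)$ and

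$$\mu_i=E[Y_i(D)\mid\sigma,U]-EY_i(D).$$

By Step 2 and (4), the conditional law of $D_B$ has a density with respect to its original law. This density has one factor $1+O(|W|^{-1/2})$ for each window $W$ that meets $B$. Hence

$$|\mu_i|=O\Big(\sum_{W:\,W\cap B\ne\varnothing}|W|^{-1/2}\Big).\tag{5}$$

Differentiating the Bernoulli likelihood gives $\mathrm{Cov}(Y_i,\sum_{v\in B}D_v)=-p(1-p)\theta_i$. If $B$ lies inside a positive stage-$j$ window, (4) therefore yields

$$\mu_i=\kappa_j^{-1}\gamma_j\,p(1-p)\,\theta_i+O(\nu_j^{-1}).\tag{6}$$

Every curve is $2\sqrt k$-Lipschitz. For a stage-$j$ window, only $O(L_j\sqrt k)$ units $i$ have a ball $B_i(\ell)$ that meets the window without lying inside it. By (5), such units contribute in total at most

$$O\Big(\sum_j\frac L{L_j}\,L_j\sqrt k\,\nu_j^{-1/2}\Big)=O(Lk^{3/2}8^{-k})=o(L).$$

The remainders in (6) sum to $O(\sum_jL/L_j)=o(L)$.

By (3), every other unit of $A(D)$ either has $\mu_i=0$ or is covered by (6). Averaging over $U$ given $\sigma$ replaces $\theta_i$ by $\bar\theta$, which is $O(1)$. A stage-$j$ window is positive with probability $\kappa_j$, and it then contains $\nu_j-O(L_j\sqrt k)$ units covered by (6). Since $\sqrt{\nu_j}/L_j=1/(2\sqrt t)$,

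$$
\begin{aligned}
E\sum_{i\in A(D)}\big(Y_i(D)-EY_i(D)\big)
&=\bar\theta\,p(1-p)\sum_j\frac L{L_j}\nu_j\gamma_j+o(L)\\
&=\bar\theta\sqrt{\frac{p(1-p)}{8\pi}}\ \frac{Lk}{\sqrt t}+o(L).
\end{aligned}\tag{7}
$$

*Step 4: The allowance for displacement.* Let $\partial A$ be the set of sites whose $\epsilon$-ball meets both $A$ and its complement. At most $8\epsilon L$ of these have a ball that crosses the border of $Q$. Any other $(x,w)\in\partial A$ satisfies

$$|w-h_k(x)|\le\epsilon+\int_{x-\epsilon}^{x+\epsilon}|h_k'|.$$

Summing over columns gives $|\partial A|\le11\epsilon L+4\epsilon\int_0^L|h_k'|$.

At almost every $x$, the slope $h_k'(x)$ is $2/t$ times a sum of $k$ independent signs whose means sum to $o(1)$. Thus $E|h_k'(x)|\le3$ for large $N$, and $E|\partial A(D)|\le23\epsilon L$.

Give the box the score $f=1_{A(D)}-1_{A(D')}$. Since outcomes lie in $[0,1]$,

$$\sum_jY_j(D)\min_{i\in B_j(\epsilon)}f_i\ \ge\ V\equiv\sum_jY_j(D)f_j-|\partial A(D)|-|\partial A(D')|.$$

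Because $D'$ is an independent copy of $D$, the first term of $V$ has the expectation in (7). For some $c_1>0$ depending only on $p_0$,

$$EV\ge L\{c_1\theta(\log N)^{3/4}-46\epsilon-o(1)\}.$$

With $C\ge48/c_1$, we have $EV\ge L$ for large $N$. Also $|V|=O(L^2)$.

*Step 5: Repetition.* Place $J=L^3$ boxes independently and uniformly, add their scores, and set $c^{d,d'}=0$. The minimum of a sum is at least the sum of the minima, so $T(Y(D),D,D')\ge V_1+\dots+V_J$.

Each $V_b$ depends only on the treatments within distance $\ell$ of its box. These enlarged boxes are disjoint except with probability $O(J^2L^2/N)=o(1)$. Together they contain $O(L^5)$ sites. Sampling that many treatments with and without replacement gives laws at total variation distance $O(L^{10}/N)=o(1)$.

Under complete randomization, $(V_1,\dots,V_J)$ is therefore within total variation distance $o(1)$ of $J$ independent copies of $V$. By Chebyshev's inequality,

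$$\Pr\{T(Y(D),D,D')\le0\}\le O\big(L^4/(JL^2)\big)+o(1)=o(1).$$

Theorem 1 applies for every placement of the boxes. Averaging (1) over placements completes the proof. ∎

The lower bounds use two lemmas. The first rests on the following theorem of Leighton and Shor (1989); see also García Trillos and Slepčev (2015, Theorem 1.1 and Section 1.1).

> There is a constant $K$ such that the following hold for $m$ independent uniform points in the unit square, with probability tending to one. Their empirical distribution can be coupled with the uniform distribution so that no mass travels farther than $K(\log m)^{3/4}/\sqrt m$. If $m$ is a perfect square, the points can also be matched one-to-one with the regular $m$-point grid within that distance.

**Lemma A.1 (Matching).** *There is $C_0=C_0(p_0)$ such that, with $r=C_0(\log N)^{3/4}$, complete randomization satisfies*

$$\Pr\{(1-p)D\sim_r p(\mathbf 1-D)\}\to1.$$

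*Proof.* Draw $N$ independent uniform points in $[0,n]^2$. Match them to the grid so as to minimize the largest distance, using a rule that depends only on the unordered set of points. The partners of the first $pN$ points form a uniformly random subset, which we take as the treated set.

Apply the cited theorem to the whole sample, to the first $pN$ points, and to the remaining points. With probability tending to one, the uniform distributions on treated sites and on untreated sites can each be coupled with the uniform distribution on the square within distance $O((\log N)^{3/4})$. Compose these couplings and multiply by $p(1-p)N$. The grid metric is at most the Euclidean distance, so the claim follows. ∎

The second lemma says that background mass allows one long move to be replaced by many simultaneous short ones. Theorem 1.2 of García Trillos and Slepčev (2015) is a continuous result in the same spirit.

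**Lemma A.2 (Relay).** *On the grid, let $u,v\in[0,1]^N$ satisfy $u\sim_r v$, where $r\ge\epsilon$. Then $u+b\mathbf 1\sim_\epsilon v+b\mathbf 1$ for $b=4r/\epsilon$.*

*Proof.* Take a plan $\pi$. When $\pi_{ij}>0$, write $j-i=(x_1,x_2)$ with $|x_1|,|x_2|\le r$. Route this mass through $\lfloor|x_1|/\epsilon\rfloor$ horizontal steps of length $\epsilon$, then one step of length less than $\epsilon$, and then $\lfloor|x_2|/\epsilon\rfloor$ vertical steps of length $\epsilon$.

Every intermediate stop has the form $i\pm(s\epsilon,0)$ or $j\pm(0,s\epsilon)$, for an integer $1\le s\le r/\epsilon$. All row and column sums of $\pi$ are at most one. The total mass $w_x$ that stops at a site $x$ is therefore at most $4r/\epsilon$.

Making all the steps simultaneously gives $u+w\sim_\epsilon v+w$. Add $b\mathbf 1-w$ to both sides. ∎

**Proof of Theorem 3(b) and (c).** Take $r$ from Lemma A.1. Call an assignment $d$ in the design *matchable* if $u\sim_r v$, where $u=(1-p)d$ and $v=p(\mathbf 1-d)$. Define a second schedule by

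$$Y^0(d)=\begin{cases}a-\theta d,&d\text{ matchable},\\ y\equiv a-\theta p\mathbf 1,&\text{otherwise, including }d=\mathbf 0.\end{cases}$$

It produces the same data as (2) with probability tending to one. It remains to check that it satisfies the relevant null. For matchable $d$,

$$Y^0(d)=y-\theta u+\theta v,\qquad y-\theta u\ge(1/2-\theta)\mathbf 1\ge0.$$

If $\epsilon\ge r$, move $\theta u$ to $\theta v$ and leave $y-\theta u$ in place. All movement is from treated to untreated units, so $H^\epsilon_{\rm dir}$ holds. This proves (c) for $C\ge C_0$, and it proves (b) when $\epsilon\ge r$.

If $\epsilon<r$, take $c=1/(10C_0)$, so that $\theta\le\epsilon/(10r)$. With $b=4r/\epsilon$, this gives $\theta(1+b)\le1/2$. By Lemma A.2,

$$\theta(u+b\mathbf 1)\sim_\epsilon\theta(v+b\mathbf 1).$$

Adding the nonnegative vector $y-\theta(u+b\mathbf 1)$ to both sides gives $y\sim_\epsilon Y^0(d)$. Hence $H^\epsilon_{\rm disp}$ holds. ∎

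**Proof of Theorem 4.** Note that $\epsilon^{1/2}N^{-1/4}=\sqrt{\epsilon/n}$.

(a) At most $4\epsilon nm$ units have an $\epsilon$-ball that leaves their cluster. Therefore

$$T(Y(D),D,D')\ge S-8\epsilon nm,\qquad S=\sum_jY_j(D)(D'_j-D_j).$$

Without interference, $ES=N\bar\theta/4\ge N\theta/4$. The $m^2$ clusters contribute independent terms to $S$, each bounded in absolute value by $4N/m^2$. Hence $\mathrm{Var}(S)\le16N^2/m^2$.

Both $\epsilon m/n$ and $1/m$ are $O(\sqrt{\epsilon/n})=o(\theta)$. Chebyshev's inequality and (1) prove the claim.

(b) Here $\theta^2n/\epsilon\to0$, and so $\theta\to0$ because $\epsilon\le n$. Divide each axis as evenly as possible into $m=\lceil40\theta n/\epsilon\rceil$ intervals. The resulting blocks have diameter at most $r=\epsilon/(40\theta)$, and $r\ge\epsilon$ for large $n$. Let $\bar d$ replace each entry of $d$ by its block average. Then $d\sim_r\bar d$ for every $d$.

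Let $a$ be constant on blocks, with independent block values drawn from the density

$$q(x)=4\cos^2(2\pi x)\,1\{1/4\le x\le3/4\}.$$

Compare the random schedules

$$Y^1(d)=a-\theta d,\qquad Y^0(d)=a-\theta d+\theta\bar d.$$

For large $n$, the first belongs to $\mathcal A_0(\theta)$. For the second, Lemma A.2 gives

$$\theta d+\tfrac1{10}\mathbf 1\sim_\epsilon\theta\bar d+\tfrac1{10}\mathbf 1.$$

Adding $a-\theta d-\frac1{10}\mathbf 1\ge0$ shows that $Y^0(\mathbf 0)=a\sim_\epsilon Y^0(d)$. Thus $Y^0$ satisfies $H^\epsilon_{\rm disp}$.

Given any $d$, the two laws of the observed outcomes differ by a shift of at most $\theta$ in each of $m^2$ independent block values. The function $\sqrt q$ is Lipschitz with compact support, so each shift has squared Hellinger distance $O(\theta^2)$. The total variation distance between the two laws is therefore

$$O(m\theta)=O(\theta^2n/\epsilon+\theta)=o(1),$$

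uniformly in $d$. Under any design, a valid test then has average power at most $\alpha+o(1)$ against $Y^1$. The infimum of its power over $\mathcal A_0(\theta)$ is no larger. ∎
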